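# Exact worst-case rates for the iterative complex factorization algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative complex factorization (ICF) algorithm of Zhou and Guan solves a ridge system with $p$ covariates from the Cholesky factor of $X^tX$, using $O(p^2)$ operations per iteration. In their experiments a few iterations suffice. We determine its worst case over all scalar penalties and all designs, taken in their given column order, for which $X^tX$ has condition number at most $\kappa$. For fixed $\kappa>1$ and fixed accuracy, ICF with the best constant relaxation parameter needs $\Theta(r(\kappa)^p)$ iterations, where $r(\kappa)>1$ is an explicit quotient of theta series. For nearly orthogonal designs, the worst case has a sharp transition at $\log\kappa\,\log p=\pi^2$. For fixed $\kappa$ and accuracy, the best Krylov acceleration of ICF needs $(\frac12\log r(\kappa)+o(1))\,p/\log p$ iterations in the worst case. Finally, a deterministic method that uses the Cholesky factor only through diagonally shifted products and solves needs order $\min\{p,\kappa^{1/4}\}$ of them to halve the error, and this order is attained without any shift. All results assume exact arithmetic.

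**Keywords:** Cayley transform, Cholesky decomposition, Green function, lower bounds, ridge regression.

## 1 Introduction

Fitting Bayesian variable selection regression (BVSR) by Markov chain Monte Carlo requires a new ridge system to be solved at every step (Guan and Stephens, 2011). Zhou and Guan (2019) proposed ICF to bring the cost of each solve down from cubic to quadratic. They proved that it converges, found it very fast in practice, and asked for a mathematical explanation of its speed. Here we find its exact worst-case rate, and we determine how much of the loss can be recovered by acceleration or by other shifts.

### 1.1 Model and algorithm

Let $X$ be a real $n\times p$ matrix of rank $p$, let $R^tR=X^tX$ be the Cholesky decomposition, and let $\Sigma$ be a positive diagonal matrix. In BVSR, $\Sigma=\sigma_\beta^{-1}I$. The system to be solved is
$$A\hat\beta=z,\qquad A=R^tR+\Sigma^2 .$$
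Define
$$H=(R+i\Sigma)^*(R+i\Sigma),\qquad P=\operatorname{Re}(H^{-1}),\qquad M=PA,$$
where the real part is taken entrywise. The ICF update with relaxation parameter $\omega$ can be written as
$$\beta^{(k+1)}=\beta^{(k)}+\omega P\,(z-A\beta^{(k)}),\qquad \beta^{(0)}=0. \tag{1}$$
Applying $P$ to a real vector takes two complex triangular solves.

We measure errors by $\|x\|_A=(x^tAx)^{1/2}$. The matrix $M$ is self-adjoint and positive in the corresponding inner product. Let $K$ be the ratio of its extreme eigenvalues. The best constant $\omega$ gives the contraction factor $(K-1)/(K+1)$. For large $K$, relative error $\varepsilon$ therefore takes about $\frac12K\log(1/\varepsilon)$ iterations for the worst $z$.

Put $T=R\Sigma^{-1}$. The substitution $\beta\mapsto\Sigma\beta$ replaces $(R,\Sigma)$ by $(T,I)$ and preserves the errors, so $K=K(T)$. Let $\mathcal T(p,\kappa)$ be the set of real upper triangular $p\times p$ matrices with positive diagonal and $\operatorname{cond}(T^tT)\le\kappa$, and define
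$$W(p,\kappa)=\sup\{K(T):T\in\mathcal T(p,\kappa)\}.$$
For a scalar penalty, $\operatorname{cond}(T^tT)=\operatorname{cond}(X^tX)$. Every $T\in\mathcal T(p,\kappa)$ arises from a column-centered design, for any $n>p$ and any $\sigma_\beta$: take $X=\sigma_\beta^{-1}VT$, where $V$ has orthonormal centered columns. Our lower bounds thus hold for scalar penalties, and our upper bounds for all diagonal ones.

### 1.2 Worst-case rates

For $\kappa>1$, let
$$r(\kappa)=\frac{\sum_{m\in\mathbb Z}\kappa^{-m^2}}{\sum_{m\in\mathbb Z}\kappa^{-(m+1/2)^2}} . \tag{2}$$
This number exceeds $1$ for every $\kappa>1$. We prove four results.

1. For fixed $\kappa$, $W(p,\kappa)$ equals $r(\kappa)^p$ up to factors depending only on $\kappa$ (Theorem 5).
2. Suppose $\log\kappa\,\log p\to L\in(0,\infty)$ as $p\to\infty$. Then $W\to\sec^2(L/2\pi)$ if $L<\pi^2$, whereas $\log W=p^{1-\pi^2/L+o(1)}$ if $L>\pi^2$ (Theorem 6).
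3. For fixed $\kappa$ and accuracy, the best Krylov method with preconditioner $P$ needs $(\frac12\log r(\kappa)+o(1))\,p/\log p$ iterations in the worst case (Theorem 7). The lower bound covers every adaptive choice of $\omega$, and conjugate gradients attain it.
4. For deterministic methods that may use $R$ with arbitrary complex diagonal shifts, the optimal worst-case number of products and solves needed to halve the error has order $\min\{p,\kappa^{1/4}\}$ (Theorem 8).

Section 2 treats ICF itself and gives an explicit autoregressive example. Section 3 treats its modifications. Section 4 discusses the scope of the results.

## 2 The worst case of the iterative complex factorization

### 2.1 Existing results

Zhou and Guan (2019) showed that the eigenvalues of $M$ have the form $1/(1-\eta^2)$ with $0\le\eta<1$, and deduced that (1) converges for some $\omega$. They gave no bound on the distance of $\eta$ from $1$, and we know of no worst-case analysis of ICF in the later literature. For Gauss–Seidel, one of their competing methods, the worst case was studied by Sun and Ye (2021).

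Our problem reduces to a resolvent estimate. Exponential growth of the resolvent of a triangular Toeplitz matrix is classical (Reichel and Trefethen, 1992). The closest sharp results bound the resolvent of a contraction in terms of its spectrum (Nikolski, 2006; Davies and Simon, 2006; Szehr and Zarouf, 2017). Their extremal matrices are compressed multiplication operators on a disc, and Proposition 4 adapts that construction.

Here $\|T^{-1}\|$ is constrained as well as $\|T\|$, so the disc becomes an annulus. Operators with these two constraints have been studied through spectral sets (Crouzeix and Greenbaum, 2019). We use the maximum principle instead, because Theorem 7 needs products of singular values. The standard facts from potential theory used below are in Ransford (1995).

### 2.2 ICF is governed by a Cayley transform

Write $\|\cdot\|$ for the Euclidean and spectral norms, and set
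$$\Phi(\zeta)=(T+\zeta I)(T-\zeta I)^{-1}=I+2\zeta(T-\zeta I)^{-1}.$$
Let $\Lambda(T)$ be the largest eigenvalue of $M$.

**Proposition 1.** *Let $s_1\ge\dots\ge s_p$ be the singular values of $\Phi(i)$. Then $s_js_{p+1-j}=1$, and the eigenvalues of $M$ are $(s_j+s_j^{-1})^2/4$. Moreover,*
$$\Lambda(T)=\frac1{1-\eta^2},\qquad \eta=\max_{x\in\mathbb C^p\setminus\{0\}}\frac{2\,|\operatorname{Im}x^*Tx|}{\|x\|^2+\|Tx\|^2}. \tag{3}$$

*Proof.* Since $T$ is real, $\overline{\Phi(i)}=\Phi(-i)=\Phi(i)^{-1}$. This gives the first claim.

Take $\Sigma=I$. Then $A=(H+\bar H)/2$ and $P=(H^{-1}+\bar H^{-1})/2$, so
$$M=\tfrac14(2I+F+F^{-1}),\qquad F=H^{-1}\bar H .$$
Conjugating $F$ by $T+iI$ gives $\Phi(-i)^*\Phi(-i)$, whose eigenvalues are the $s_j^2$. This gives the spectrum of $M$.

Finally, $\|(T\pm iI)x\|^2=\|Tx\|^2+\|x\|^2\pm2\operatorname{Im}x^*Tx$, and replacing $x$ by $\bar x$ changes the sign of the last term. Hence $s_1^2=(1+\eta)/(1-\eta)$, which gives (3). ∎

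In particular, $K(T)\le\Lambda(T)$ and $s_1^2/4\le\Lambda(T)\le s_1^2$. If $p$ is odd, or if $T$ has a $1\times1$ direct summand, then $1$ is an eigenvalue of $M$ and $K(T)=\Lambda(T)$.

**An autoregressive example.** Let $Z$ have ones on the superdiagonal and zeros elsewhere, and take $T=\frac12(I-\frac34Z)^{-2}$. The covariates then satisfy
$$x_j=\tfrac32x_{j-1}-\tfrac9{16}x_{j-2}+e_j,$$
with orthogonal innovations $e_j$ of equal length. Since $\|T\|\le8$, we have $\operatorname{cond}(A)\le65$.

Here $\Phi(-i)=f(\frac34Z)-I$, where
$$f(w)=\frac{2}{1+2i(1-w)^2}=\frac1{i(w-w_1)(w-w_2)},\qquad w_1=\frac{1-i}2,\quad w_2=\frac{3+i}2 .$$
For $p\ge2$, partial fractions show that the $(1,p)$ entry of $\Phi(-i)$ has modulus
$$(3/4)^{p-1}\,|w_1^{-p}-w_2^{-p}|/\sqrt2\ \ge\ \tfrac45\,(9/8)^{(p-1)/2}.$$
Thus $\Lambda(T)\ge\frac4{25}(9/8)^{p-1}$, and $K(T)>10^{24}$ when $p=501$. The penalty has an ordinary size. With $n=3000$, the BVSR heritability parameter, given by $h/(1-h)=\|T\|_F^2/n$, is about $0.44$.

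### 2.3 The Green function of an annulus controls the transform

From now on, $a=\frac14\log\kappa$. Let $\mathcal A(p,a)\subset\mathcal T(p,\kappa)$ consist of the matrices whose singular values lie in $[e^{-a},e^a]$. Every member of $\mathcal T(p,\kappa)$ has the form $T/t$ with $T\in\mathcal A(p,a)$ and $t>0$. The transform of $T/t$ at $i$ equals the transform of $T$ at $it$.

Let $G_b(\zeta,\lambda)$ be the Green function of $\Omega_b=\{e^{-b}<|\zeta|<e^b\}$, with singularity $-\log|\zeta-\lambda|$. Extend it by zero for $\zeta\notin\Omega_b$, and put $g(b)=G_b(i,1)$.

**Proposition 2.** *The following hold.*

*(i) The function $g$ is positive and continuous, $e^{2g(a)}=r(\kappa)$, and $g(b)\sim2e^{-\pi^2/(4b)}$ as $b\to0$.*

*(ii) If $|x|,|u|<b$, then $G_b(ie^x,e^u)\le g(b)$. If also $a\le b\le2a$, then $G_b(ie^x,e^u)\le c_a(b-|x|)$, where $c_a$ depends only on $a$.*

*(iii) If $0<\varphi<\pi$, then $G_b(e^{i\varphi},1)\ge2e^{-\pi\varphi/(2b)}$.*

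*Proof.* Let $\alpha=\pi/(2b)$. The map $\xi\mapsto e^{i\alpha\xi}$ takes the strip $|\operatorname{Re}\xi|<b$ conformally onto the right half-plane, and the strip covers $\Omega_b$ by $\xi\mapsto e^\xi$. Summing the Green function of the strip over the preimages gives
$$G_b(e^{x+i\varphi},e^u)=\frac12\sum_{k\in\mathbb Z}\log\frac{\cosh\alpha y_k+\cos\alpha(x+u)}{\cosh\alpha y_k-\cos\alpha(x-u)},\qquad y_k=\varphi+2\pi k. \tag{4}$$

Each summand is largest at $x=u=0$, where it contributes $\log\coth(\alpha|y_k|/2)\ge2e^{-\alpha|y_k|}$. This proves (iii) and the first part of (ii).

The fraction in (4) is at most $1+2\cos(\alpha x)/(\cosh\alpha y_k-1)$, and $\cos\alpha x\le\alpha(b-|x|)$. Summing over $k$ with $\varphi=\pi/2$ proves the rest of (ii).

For $\varphi=\pi/2$, the numbers $|y_k|$ run once through the positive odd multiples of $\pi/2$. With $q=e^{-\pi^2/(4b)}$, Jacobi's triple product gives
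$$e^{2g(b)}=\prod_{j\ge1}\left(\frac{1+q^{2j-1}}{1-q^{2j-1}}\right)^2=\frac{\sum_m q^{m^2}}{\sum_m(-1)^mq^{m^2}} .$$
This yields positivity, continuity and the asymptotics. For $b=a$, Poisson summation gives
$$\sum_m\kappa^{-(m+c)^2}=\sqrt{\pi/\log\kappa}\,\sum_mq^{m^2}\cos(2\pi mc).$$
Taking $c=0$ and $c=\frac12$ identifies the quotient with (2). ∎

The next bound is the main tool. Its exponential factor does not depend on $k$, so all the large singular values share one allowance.

**Proposition 3.** *Let $T\in\mathcal A(p,a)$ and $t>0$, and let $s_1\ge\dots\ge s_p$ be the singular values of $\Phi(it)$. For every $\delta>0$ and $1\le k\le p$,*
$$s_1\cdots s_k\le\coth^k(\delta/2)\,e^{p\,g(a+\delta)}. \tag{5}$$
*In addition, $s_1\le C_a\,e^{p\,g(a)}$, where $C_a$ depends only on $a$.*

*Proof.* Let $\lambda_1,\dots,\lambda_p\in[e^{-a},e^a]$ be the eigenvalues of $T$, and let $b=a+\delta$. For $\zeta\notin\Omega_b$, either $\|\zeta T^{-1}\|\le e^{-\delta}$ or $\|T/\zeta\|\le e^{-\delta}$. A Neumann series gives
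$$\|\Phi(\zeta)\|\le\coth(\delta/2)\qquad(\zeta\notin\Omega_{a+\delta}). \tag{6}$$

Let $\wedge^k\Phi$ be the matrix of $k\times k$ minors of $\Phi$. Its norm is the product of the $k$ largest singular values of $\Phi$. Each of its entries is a linear combination, with polynomial coefficients, of $1$ and the minors of $(T-\zeta I)^{-1}$. By Jacobi's formula for the minors of an inverse, $\det(T-\zeta I)\wedge^k\Phi(\zeta)$ is therefore a matrix polynomial. The logarithm of its norm is subharmonic.

Each function $\log|\zeta-\lambda_j|+G_b(\zeta,\lambda_j)$ is harmonic on $\Omega_b$. Subtracting these functions shows that
$$\log\|\wedge^k\Phi(\zeta)\|-\sum_jG_b(\zeta,\lambda_j)$$
extends to a subharmonic function on $\Omega_b$. The maximum principle and (6) give
$$s_1\cdots s_k\le\coth^k(\delta/2)\,\exp\sum_jG_{a+\delta}(it,\lambda_j). \tag{7}$$
Now (5) follows from Proposition 2(ii).

For the last assertion, fix $\delta\in(0,a)$ with $2c_a\delta\le g(a)$. If $|\log t|\ge a-\delta$, every Green function in (7) is at most $g(a)$, and we are done.

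Suppose that $|\log t|<a-\delta$. We use Smirnov's square-root argument for functions with positive real part. Fix a unit vector $v$ and put $f(\zeta)=v^*\Phi(\zeta)v$. The matrix $(I+B)(I-B)^{-1}$ has positive definite Hermitian part whenever $\|B\|<1$. Hence $\operatorname{Re}f>0$ for $|\zeta|<e^{-a}$, and $\operatorname{Re}f<0$ for $|\zeta|>e^a$.

Now let $b>a$ be arbitrary. With principal square roots,
$$U(\zeta)=\sqrt2\operatorname{Re}\sqrt{f(e^{-2b}/\bar\zeta)}+\sqrt2\operatorname{Re}\sqrt{-f(e^{2b}/\bar\zeta)}$$
is a sum of two positive harmonic functions near $\overline{\Omega}_b$. On each boundary circle, one of the two reflected points equals $\zeta$, so $U\ge|f|^{1/2}$ there.

As above, $\log|f|-\sum_jG_b(\cdot,\lambda_j)$ is subharmonic, and therefore so is $|f|^{1/2}\exp(-\frac12\sum_jG_b(\cdot,\lambda_j))$. The maximum principle gives
$$|f(it)|\le U(it)^2e^{p\,g(b)}.$$
Both reflections of $it$ lie outside $\Omega_{a+\delta}$, so (6) gives $U(it)^2\le8\coth(\delta/2)$. Let $b\downarrow a$. The norm of a matrix is at most twice its numerical radius, so $s_1\le16\coth(\delta/2)\,e^{p\,g(a)}$. ∎

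We now construct designs that attain this rate.

**Proposition 4.** *For every $m\ge1$ and $\zeta=e^{i\varphi}$ with $0<\varphi<\pi$, there is $T\in\mathcal A(m,a)$ such that*
$$\|(T-\zeta I)^{-1}\|\ge\frac{e^{mG_a(\zeta,1)}-1}{\sqrt2\,(1+e^a)} . \tag{8}$$
*For $\zeta=i$, this matrix satisfies*
$$\Lambda(T)\ge\frac{r(\kappa)^m}{64\sqrt\kappa}. \tag{9}$$

*Proof.* Let $\nu$ be the harmonic measure of $\Omega_a$ at $\zeta$, and let $\nu_0$ be the average of $\nu$ and its reflection in the real axis. Give the space $\mathcal L$ of Laurent polynomials in $w$ the norm of $L^2(\nu_0)$, and let $\mathcal V=(w-1)^m\mathcal L$.

The density of $\nu_0$ is bounded below on both circles. By Cauchy's formula, the functionals $f\mapsto f^{(j)}(1)$ are continuous, so $\mathcal V$ is closed in $\mathcal L$. The quotient $\mathcal L/\mathcal V$ is thus an $m$-dimensional Hilbert space.

Multiplication by $w$ and by $1/w$ preserves $\mathcal V$, and both have norm at most $e^a$. Multiplication by $w$ therefore induces an operator $T$ on the quotient with $\|T^{\pm1}\|\le e^a$.

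By the symmetry of $\nu_0$, the classes of real Laurent polynomials have real inner products. Apply Gram–Schmidt to the classes of $(w-1)^{m-1},\dots,w-1,1$, in this order. In the resulting basis, $T$ is real and upper triangular with unit diagonal. Hence $T\in\mathcal A(m,a)$.

Let $f\in\mathcal L$ be any representative of $(T-\zeta I)^{-1}[1]$. Then $F=1-(w-\zeta)f$ lies in $\mathcal V$, and $F(\zeta)=1$. Since $F$ vanishes to order at least $m$ at $1$, the function $\log|F|+mG_a(\cdot,1)$ is subharmonic. Using Jensen's inequality and $\nu\le2\nu_0$, we get
$$e^{mG_a(\zeta,1)}\le\exp\int\log|F|\,d\nu\le\int|F|\,d\nu\le1+\sqrt2\,(1+e^a)\|f\|_{L^2(\nu_0)}.$$
Taking the infimum over $f$ and using $\|[1]\|\le1$ proves (8).

Let $\zeta=i$ and $s_1=\|\Phi(i)\|\ge1$. Then $\|(T-iI)^{-1}\|\le(s_1+1)/2\le s_1$, so (8) gives $e^{mg(a)}\le4e^as_1$. Together with $\Lambda(T)\ge s_1^2/4$, this proves (9). ∎

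### 2.4 ICF can be exponentially slow for every $\kappa>1$

**Theorem 5.** *For every $\kappa>1$ there is a constant $C_\kappa$ such that, for all $p\ge2$,*
$$\frac{r(\kappa)^{p-1}}{64\sqrt\kappa}\le W(p,\kappa)\le C_\kappa\,r(\kappa)^p .$$

*Proof.* Propositions 1–3 give $K\le s_1^2\le C_a^2e^{2pg(a)}=C_a^2\,r(\kappa)^p$ throughout $\mathcal T(p,\kappa)$. For the lower bound, take $T$ from (9) with $m=p-1$. Then $T\oplus(1)\in\mathcal A(p,a)$ and $K(T\oplus(1))=\Lambda(T)$. ∎

We have $r(\kappa)-1\sim4e^{-\pi^2/\log\kappa}$ as $\kappa\downarrow1$, and $r(\kappa)\sim\frac12\kappa^{1/4}$ as $\kappa\to\infty$. Table 1 gives values for $p=500$, roughly the model size in the data analysis of Zhou and Guan. Already at $\kappa=10$, the theorem gives $W(500,10)>4\times10^9$.

| $\kappa$ | 2 | 5 | 10 | 30 | 100 |
|---|---|---|---|---|---|
| $r(\kappa)$ | 1.0000026 | 1.0087 | 1.0566 | 1.2468 | 1.6126 |
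| $r(\kappa)^{500}$ | 1.001 | 77 | $9\times10^{11}$ | $8\times10^{47}$ | $6\times10^{103}$ |

Table 1: The worst-case growth rate, rounded from (2).

### 2.5 The slowdown begins at $\log\kappa\,\log p=\pi^2$

For $T\in\mathcal A(p,a)$ and $0\le\tau\le1$, let $T_\tau$ be the Cholesky factor of $(T^tT)^\tau$. This is a smooth path in $\mathcal A(p,a)$ from $T_0=I$ to $T_1=T$. We use it here and in Section 3.1.

**Theorem 6.** *Suppose that $\kappa_p>1$ and $\log\kappa_p\,\log p\to L\in(0,\infty)$ as $p\to\infty$.*

*(i) If $L<\pi^2$, then $W(p,\kappa_p)\to\sec^2(L/2\pi)$.*

*(ii) If $L>\pi^2$, then $\log W(p,\kappa_p)=p^{1-\pi^2/L+o(1)}$.*

*Proof.* Here $a=\frac14\log\kappa_p\sim L/(4\log p)$.

*Upper bound in (i).* Let $T\in\mathcal A(p,a)$ and $J=\log(T^tT)$, so that $\|J\|\le2a$. The matrix $E=(dT_\tau/d\tau)\,T_\tau^{-1}$ is upper triangular. Differentiating $T_\tau^tT_\tau=e^{\tau J}$ gives
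$$Y:=E+E^t=O^tJO,\qquad O=e^{\tau J/2}T_\tau^{-1}.$$
The matrix $O$ is orthogonal, so $\|Y\|\le2a$. Also $(E-E^t)_{jk}=\operatorname{sgn}(k-j)Y_{jk}$.

We need the known logarithmic bound for this operation (Kahan, 1973; Mathias, 1993), and we recall its proof. With $\varphi_l=(2l-1)\pi/p$,
$$\operatorname{sgn}(m)=\frac1p\sum_{l=1}^p\cot(\varphi_l/2)\sin(m\varphi_l)\qquad(|m|<p).$$
For $m\ge1$, this follows by averaging the identity $\cot(\varphi/2)\sin m\varphi=1+2\sum_{0<j<m}\cos j\varphi+\cos m\varphi$.

The matrix with entries $\sin((k-j)\varphi)Y_{jk}$ equals $(D^*YD-DYD^*)/(2i)$ for a diagonal unitary $D$, so its norm is at most $\|Y\|$. Using $\cot x\le1/x$ on $(0,\pi/2]$, we obtain
$$\|E-E^t\|\le\frac4\pi\sum_{l\le p/2}\frac{\|Y\|}{2l-1}\le\frac2\pi(\log p+2)\|Y\| .$$
Consequently $\|E\|\le\theta_p:=\frac{2a}\pi(\log p+4)$, and $\theta_p\to L/(2\pi)<\pi/2$.

For $x\ne0$, the vector $y=T_\tau x$ satisfies $dy/d\tau=Ey$. Hence $y/\|y\|$ moves on the unit sphere of $\mathbb C^p\cong\mathbb R^{2p}$ with speed at most $\theta_p$. For large $p$ this gives $\operatorname{Re}x^*Tx\ge\cos\theta_p\,\|x\|\|Tx\|$, and so
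$$|\operatorname{Im}x^*Tx|\le\sin\theta_p\,\|x\|\|Tx\|.$$
This inequality is unchanged when $T$ is rescaled, so it holds throughout $\mathcal T(p,\kappa_p)$. By (3), $W\le\sec^2\theta_p$.

*Lower bound in (i).* Fix $0<\varphi<L/(2\pi)$. By Proposition 2(iii),
$$(p-1)\,G_a(e^{i\varphi},1)\ge p^{1-2\pi\varphi/L+o(1)}\to\infty .$$
Proposition 4 provides matrices $T\in\mathcal A(p-1,a)$ and unit vectors $x$ with $\|Tx-e^{i\varphi}x\|\to0$. Thus $\eta\ge\sin\varphi-o(1)$ in (3), and $K(T\oplus(1))\ge\sec^2\varphi-o(1)$. Now let $\varphi\uparrow L/(2\pi)$.

*Part (ii).* By Proposition 2(i), both $g(a)$ and $g(a+a^2)$ equal $p^{-\pi^2/L+o(1)}$. The lower bound of Theorem 5, together with (5) for $k=1$ and $\delta=a^2$, gives
$$2(p-1)g(a)-O(1)\le\log W\le2p\,g(a+a^2)+O(\log\log p).\qquad∎$$

## 3 Acceleration and other shifts do not bound the number of iterations

### 3.1 The best Krylov acceleration

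Zhou and Guan adjust $\omega$ during the iteration. One could also add momentum, or use $P$ as a preconditioner for conjugate gradients. In each case the $k$-th iterate lies in
$$\mathcal K_k=\operatorname{span}\{Pz,MPz,\dots,M^{k-1}Pz\}.$$
Let $N(p,\kappa,\varepsilon)$ be the least $k$ such that, for every $T\in\mathcal T(p,\kappa)$ and every $z$, some $\beta\in\mathcal K_k$ satisfies $\|\beta-\hat\beta\|_A\le\varepsilon\|\hat\beta\|_A$. This is a worst-case lower bound for all such methods. Preconditioned conjugate gradients attain it, because they minimize the error over $\mathcal K_k$.

**Theorem 7.** *For fixed $\kappa>1$ and $\varepsilon\in(0,1)$, as $p\to\infty$,*
$$N(p,\kappa,\varepsilon)=\Big(\tfrac12\log r(\kappa)+o(1)\Big)\frac p{\log p}.$$

The proof uses two standard devices: the removal of outlying eigenvalues (Axelsson and Lindskog, 1986) and the construction of a worst right-hand side (Greenbaum, 1979). The matching constants come from Propositions 3 and 4.

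*Proof.* Since $Pz=M\hat\beta$, the errors available in $\mathcal K_k$ are exactly the vectors $Q(M)\hat\beta$, where $Q$ is a polynomial with $\deg Q\le k$ and $Q(0)=1$.

*Upper bound.* Fix $\delta>0$ and put $u=p/\log^2p$. Let $k_0$ be the number of singular values of $\Phi(i)$ that exceed $u$. For large $p$, (5) gives
$$k_0\le\frac{p\,g(a+\delta)}{\log u-\log\coth(\delta/2)}=\big(g(a+\delta)+o(1)\big)\frac p{\log p},$$
uniformly over $\mathcal T(p,\kappa)$.

By Proposition 1, at most $k_0$ distinct eigenvalues $\mu$ of $M$ exceed $u^2$, because $s$ and $1/s$ give the same eigenvalue. The product of the factors $1-\lambda/\mu$ over these values vanishes at each of them and has modulus at most $1$ on $[1,u^2]$.

Multiply this product by the Chebyshev polynomial for $[1,u^2]$ of degree $\lceil\frac u2\log\frac2\varepsilon\rceil$, normalized to equal $1$ at $0$. The result has modulus at most $\varepsilon$ on the spectrum of $M$, and its degree is at most $k_0+o(p/\log p)$. Let $\delta\downarrow0$ and recall that $g(a)=\frac12\log r(\kappa)$.

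*Lower bound.* Fix $c>1$ with $\cosh(2/c)<1/\varepsilon$. For a large integer $k$, consider the extreme points of the degree-$k$ Chebyshev polynomial on $[1,c^2k^2]$,
$$\mu_j=1+(c^2k^2-1)\sin^2\frac{j\pi}{2k},\qquad j=0,\dots,k .$$
Put $m=\lceil\log(64\sqrt\kappa\,c^2k^2)/\log r(\kappa)\rceil$. By (9), some $T\in\mathcal A(m,a)$ has $\Lambda(T)\ge c^2k^2$. Along the path $T_\tau$, the function $\Lambda$ is continuous and starts at $1$. For each $j$ we can therefore choose $T^{(j)}\in\mathcal A(m,a)$ with $\Lambda(T^{(j)})=\mu_j$.

The direct sum of these blocks has order
$$(k+1)m=(2+o(1))\,\frac{k\log k}{\log r(\kappa)} .$$
Fix $0<\gamma<\frac12\log r(\kappa)$ and take $k=\lfloor\gamma p/\log p\rfloor$. For large $p$ this order is at most $p$. After padding with an identity block, we have a member of $\mathcal A(p,a)$ for which every $\mu_j$ is an eigenvalue of $M$. Let $v_0,\dots,v_k$ be corresponding real $A$-orthonormal eigenvectors.

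Let $\ell_j$ be the Lagrange polynomials of the nodes $\mu_j$, and put $S_k=\sum_j|\ell_j(0)|$. The sign of $\ell_j(0)$ is $(-1)^j$. Hence $S_k$ is the value at $0$ of the Chebyshev polynomial that equals $(-1)^j$ at $\mu_j$, and
$$S_k=\cosh\Big(k\log\frac{ck+1}{ck-1}\Big)\to\cosh(2/c)<1/\varepsilon .$$

Set $\pi_j=|\ell_j(0)|/S_k$, $\hat\beta=\sum_j\sqrt{\pi_j}\,v_j$ and $z=A\hat\beta$. Then $\|\hat\beta\|_A=1$. If $\deg Q\le k$ and $Q(0)=1$, the Cauchy–Schwarz inequality gives
$$1=\sum_j\ell_j(0)Q(\mu_j)\le S_k\Big(\sum_j\pi_jQ(\mu_j)^2\Big)^{1/2}=S_k\,\|Q(M)\hat\beta\|_A .$$
For large $p$, every vector in $\mathcal K_k$ thus has error greater than $\varepsilon$, so $N(p,\kappa,\varepsilon)>k$. ∎

The hard right-hand side has the form $X^ty$ used in BVSR, because $X$ has full column rank. With dense triangular solves, the best accelerated ICF therefore costs $\Theta(p^3/\log p)$ operations in the worst case, for every fixed $\kappa>1$. This saves only a logarithmic factor over a new Cholesky decomposition.

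### 3.2 Arbitrary diagonal shifts

A broader modification would vary the shift $i\Sigma$, use several shifts, or mix ICF with other iterations. The following model covers such methods. An algorithm is given $\Sigma$, $z$ and the diagonal of $R$. In one *query* it chooses a complex diagonal matrix $D$ and a complex vector $v$, and receives one of
$$(R+D)v,\qquad(R+D)^tv,\qquad(R+D)^{-1}v,\qquad(R+D)^{-t}v,$$
the last two only if $R+D$ is invertible. Queries may be adaptive, and all other computation is free. The output is a vector $\beta\in\mathbb R^p$. One ICF iteration uses four queries.

**Theorem 8.** *Let $m=\min\{p,\kappa^{1/4}\}$. A deterministic algorithm that guarantees $\|\beta-\hat\beta\|_A\le\frac12\|\hat\beta\|_A$ whenever $R\Sigma^{-1}\in\mathcal T(p,\kappa)$ makes more than $m/50-1/2$ queries on some input. Conversely, $O(m)$ queries with $D=0$ suffice.*

We choose $R$ so that a shifted solve reveals no more than a matrix–vector product, and then apply the resisting oracle of Nemirovsky (1992). For recent lower bounds with products alone, which also cover randomized algorithms, see Dereziński, Epperly and Meyer (2026).

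*Proof.* *Lower bound.* Suppose the algorithm makes $k\le m/50-1/2$ queries, and put $d=2k+1\le m/25$. Take
$$\Sigma=I,\qquad R=\begin{pmatrix}I&B\\0&I\end{pmatrix},\qquad z=\begin{pmatrix}0\\v_1\end{pmatrix},$$
with a unit vector $v_1$ and blocks of order $\lfloor p/2\rfloor\ge3d$. If $p$ is odd, append a $1\times1$ identity block to $R$ and a zero to $z$.

By block substitution, each query can be answered by multiplying one known complex vector by $B$ or $B^t$, that is, by two real products. Let $w_1,\dots,w_{d-1}$ be the real vectors so multiplied, and let $w_d$ be the second block of the output.

Once $w_j$ is known, choose unit vectors $u_j$ and $v_{j+1}$ orthogonal to $w_1,\dots,w_j$, keeping each of the families $(u_l)$ and $(v_l)$ orthonormal. After $w_d$, extend the families up to $u_{2d-1}$ and $v_{2d}$ by vectors orthogonal to all the $w_j$. Dimension $3d$ is enough for this. Define
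$$B=12d\sum_{l=1}^{2d-1}u_l\,(v_l-v_{l+1})^t .$$
The products $Bw_j$ and $B^tw_j$ involve only terms with $l\le j$, so the queries can be answered consistently as they arrive. Also $\|R^{\pm1}\|\le1+\|B\|\le25d$, so $R\in\mathcal T(p,\kappa)$.

The Schur complement of the first block of $A$ is $2I+\frac12B^tB$. The second block of $\hat\beta$ is therefore $\sum_{j\le2d}\xi_jv_j$, where
$$(2I+72d^2\Delta)\,\xi=(1,0,\dots,0)^t$$
and $\Delta$ is the Laplacian of the path on $2d$ vertices. This matrix is strictly diagonally dominant with nonpositive off-diagonal entries, so $\xi\ge0$.

Summing all the equations gives $\sum_j\xi_j=\frac12$. Summing those with index greater than $j$ gives
$$72d^2(\xi_j-\xi_{j+1})=2\sum_{l>j}\xi_l\in[0,1].$$
Each $\xi_j$ is thus within $1/(36d)$ of the mean $1/(4d)$, so $\frac2{9d}\le\xi_j\le\frac5{18d}$.

We have $\|\hat\beta\|_A^2=z^t\hat\beta=\xi_1\le\frac5{18d}$. The Schur complement is at least $2I$, and $w_d$ is orthogonal to $v_j$ for $j>d$. Hence
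$$\|\beta-\hat\beta\|_A^2\ge2\sum_{j>d}\xi_j^2\ge\frac8{81d}>\frac14\|\hat\beta\|_A^2,$$
and the algorithm fails.

*Upper bound.* With $p$ queries one can read $R$. Alternatively, run conjugate gradients twice, with the preconditioners $\Sigma^2$ and $R^tR$. If $\mu_-\le\mu_+$ are the extreme eigenvalues of $T^tT$, the two condition numbers are
$$\frac{1+\mu_+}{1+\mu_-}\qquad\text{and}\qquad\frac{1+1/\mu_-}{1+1/\mu_+}.$$
Their product is $\mu_+/\mu_-\le\kappa$, so one of them is at most $\sqrt\kappa$. That run halves the error in $O(\kappa^{1/4})$ iterations, each using $O(1)$ unshifted queries. Return the result with the smaller value of $\beta^tA\beta-2z^t\beta$. ∎

## 4 Discussion

We have determined the worst-case rate of ICF, the threshold at which it deteriorates, and the leading constant for its best Krylov acceleration. All three come from the Green function of one annulus. No fixed bound $\kappa>1$ on collinearity guarantees a bounded number of iterations. In Theorems 5–7 the difficulty is created by the complex preconditioner, since ordinary conjugate gradients solve the same scalar-penalty systems quickly. Theorem 8 shows that, for deterministic methods in the query model, diagonal shifts improve the worst case by at most a constant factor.

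These results are consistent with the experiments of Zhou and Guan. If every singular value of $T$ is at least $s>1$, then (3) gives $\eta\le2s/(1+s^2)$, and so $K\le\big((s^2+1)/(s^2-1)\big)^2$ in every dimension. ICF is therefore fast when the penalty lies well below the spectrum of $X^tX$. In our slow examples the penalty lies inside that spectrum. An implementation should monitor the residual and fall back on another solver when it stalls.

The lower bounds concern real-valued designs in a given column order. They do not show that genotype data typically cause slow convergence, and they do not cover methods that reorder the covariates or maintain other factorizations. Theorem 8 counts queries and is not a lower bound for general arithmetic algorithms. We also leave open whether $W(p,\kappa)/r(\kappa)^p$ converges as $p\to\infty$.
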